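# How Many Shots Does a Learned Sketch Need? A Tight Tradeoff Between Training Matrices and Sketch Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned sketch for low rank approximation has about $n$ parameters, where $n$ is the number of rows of the input, and the known distribution-free guarantees require at least $n$ training matrices. We determine how many are needed when the learner may use $M$ rows to compete with the best $m$-row sketch. For fixed $m$ and target rank $k$, the optimal excess error from $N$ training matrices is
$$\widetilde\Theta\Big(\min\Big\{\frac1M,\ \frac{n}{M^2N}\Big\}\Big).$$
The number of training matrices thus falls quadratically in $M$, and then drops abruptly to zero once a random sketch suffices. The upper bound follows from a regret bound for arbitrary sequences of matrices. We also give a polynomial-time procedure that converts any trained sketch, however overfitted, into a larger sketch whose test error is nearly bounded by the training error of the original.

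## 1 Introduction

The algorithm of Sarlós, Clarkson and Woodruff (SCW) [15, 6] approximates $A\in\mathbb R^{n\times d}$ by a rank-$k$ matrix whose rows lie in the row space of a sketch $SA$. Indyk, Vakilian and Yuan [11] proposed learning $S$ from past inputs. Indyk, Wagner and Woodruff [12] showed experimentally that one or a few training matrices already give much of the benefit. Their theorems concern *consistency*, meaning that the sketch is accurate on a matrix it was fitted to. This leaves open the question behind few-shot learning: how few training matrices can guarantee accuracy on new inputs?

Bartlett, Indyk and Wagner [2] studied learners that must output a sketch from the benchmark class, which consists of $m$-row matrices with $s$ free entries per column. For excess error $\epsilon$ they proved that $\widetilde O(nsm/\epsilon^2)$ samples suffice and $\Omega(ns)$ are necessary. Sakaue and Oki [14] replaced $m$ by $k$ in the upper bound. At the other extreme, a Gaussian sketch with about $k/\epsilon$ rows needs no samples [10]; see [8] for a sharp analysis of oblivious sketches. Advantages of learning have also been proved for specific input distributions [13].

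**Our results.** We determine the tradeoff between these extremes. For fixed $k$ and $m$:

- With $M$ rows, $\widetilde O(n/(\epsilon M^2))$ training matrices suffice for every distribution. For $\epsilon^{-1/2}\ll M\ll\epsilon^{-1}$, up to logarithms, this is fewer than the number of parameters of the benchmark, although $M$ is too small for a random sketch.
- This number is necessary whenever $M\le 0.99k/\epsilon$. Moreover, with $o(n/M)$ training matrices no learner improves asymptotically on a Gaussian sketch, even when an exact sparse sketch exists. Guarantees from a constant number of shots must therefore rely on properties of the data, unless $M$ is proportional to $n$.
- Consistency can be converted into generalization in polynomial time, for any training method, including those of [11, 12].

**Techniques.** Choosing the best of $b$ random sketches reaches only events of probability about $1/b$. Stacking them is much stronger, because SCW optimizes over their span. We show that, for events defined by a quadratic form, the span reaches probabilities exponentially small in $b$. Our learner maintains a Gaussian distribution over sketches and stacks samples from it. Every failure of the stack yields a quadratic constraint that increases a log-determinant potential by $\Omega(b)$. The number of failures is therefore, up to a logarithm, the number of parameters divided by $b$.

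Several ingredients come from earlier work. Appending a random sketch as a safeguard is due to [11], and Gaussian sketches with general covariance are studied in [5]. Random subspaces meeting convex cones are treated in [1]; our cones need not be convex. Our update resembles the log-determinant projections of [7]. The passages from mistake bounds to sample compression and to experts follow [9] and [3], and the use of the better of two experts follows [4].

## 2 Setting and Results

Let $A_k$ be a best rank-$k$ approximation of $A$. The loss of a sketch $S$ is
$$\ell(S,A)=\|A-\mathrm{SCW}(S,A)\|_F^2-\|A-A_k\|_F^2 .$$
Fix a precision parameter $\kappa\ge1$. Inputs belong to
$$\mathcal A=\{A\in\mathbb R^{n\times d}:\ \|A-A_k\|_F\le1,\ \|A\|_F\le\kappa\}.$$
This includes the normalization $\|A\|_F=1$ of [2]. It also allows the normalization $\|A-A_k\|_F=1$, under which $\ell$ is the relative error.

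The benchmark class $\mathcal S$ is any $P$-dimensional linear space of $m\times n$ matrices, where $k\le m\le n$. In a *CountSketch family*, as in [11, 12], each column has one free entry in a fixed position, so $P=n$. Such a family is *balanced* if its rows can be split into $k$ groups, each containing at least $n/(4k)$ free entries. A random pattern is balanced with high probability when $n\gg k\log k$.

The benchmark is evaluated with a numerical tolerance. For $S\ne0$, let $R_\kappa(S,A)$ be the span of the right singular vectors of $SA$ with singular value at least $\|S\|_F/\kappa$. Define $\ell_\kappa(S,A)$ like $\ell(S,A)$, with $R_\kappa(S,A)$ in place of the row space of $SA$. The two losses agree unless $SA$ has a nonzero singular value below the tolerance. Our bounds depend on $\kappa$ only through
$$\Lambda=\log(nN\kappa).$$

A learner maps $N$ independent samples from a distribution $\mathcal D$ on $\mathcal A$ to a possibly random matrix $S$ with at most $M$ rows. For a fresh $A\sim\mathcal D$, define
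$$\mathrm{Risk}(N,M)=\inf_{\text{learner}}\ \sup_{\mathcal D}\Big(\mathbb E\,\ell(S,A)-\inf_{0\neq S^*\in\mathcal S}\mathbb E\,\ell_\kappa(S^*,A)\Big).$$

**Theorem 2.1** (upper bound)**.** *There is an absolute constant $C$ such that the following holds for $N\ge1$ and $Ckm\Lambda\le M\le n$.*

*(i) There is an online algorithm that chooses an $M$-row sketch $S_\tau$ before seeing $A_\tau$, such that for every fixed sequence $A_1,\dots,A_N\in\mathcal A$ and every nonzero $S^*\in\mathcal S$,*
$$\sum_{\tau=1}^N\mathbb E\,\ell(S_\tau,A_\tau)\le\sum_{\tau=1}^N\ell_\kappa(S^*,A_\tau)+\frac{Ck^2m^2P\Lambda^2}{M^2}.$$

*(ii)* $\displaystyle \mathrm{Risk}(N,M)\le\min\Big\{\frac{k}{M-k-1},\ \frac{Ck^2m^2P\Lambda^2}{M^2N}\Big\}.$

**Theorem 2.2** (lower bound)**.** *For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds. Let $\mathcal S$ be a balanced CountSketch family, $\kappa\ge n^8$, and $k\le M\le c\min\{n/k,d\}$. Then for all $N\ge0$,*
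$$\mathrm{Risk}(N,M)\ge(1-\gamma)\min\Big\{\frac kM,\ \frac{cn}{M^2N}\Big\}.$$
*This holds even for distributions on which some $S^*\in\mathcal S$ has $\ell(S^*,A)=0$ almost surely.*

Combining the theorems, with $\gamma/2$ in Theorem 2.2, gives the following.

**Corollary 2.3.** *Fix $k$, $m$ and $\gamma\in(0,1)$. Let $\mathcal S$ be a balanced CountSketch family, $n^8\le\kappa\le\mathrm{poly}(n)$, $\epsilon\ge1/\mathrm{poly}(n)$, and $C\log n\le M\le c\min\{n,d\}$ for suitable constants $C,c$. The least $N$ with $\mathrm{Risk}(N,M)\le\epsilon$ is*
$$\begin{cases}\widetilde\Theta\big(n/(\epsilon M^2)\big)&\text{if }M\le(1-\gamma)k/\epsilon,\\[2pt] 0&\text{if }M\ge k/\epsilon+k+1.\end{cases}$$

**Theorem 2.4** (from consistency to generalization)**.** *Let $Ckm\Lambda\le M\le n$, and let $A_1,\dots,A_N$ be independent samples from a distribution $\mathcal D$ on $\mathcal A$. Let $0\ne S_0\in\mathcal S$ depend on them arbitrarily. There is a randomized polynomial-time procedure that performs $t=O(kmP\Lambda/M)$ updates and outputs a matrix $S'$ with at most $M/2$ rows, with the following property. Let $S$ consist of $S'$ and $\lfloor M/2\rfloor$ fresh Gaussian rows. With probability at least $1-1/n$, for every $\gamma\in(0,1]$,*
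$$\mathbb E\,\ell(S,A)\le\frac{1+\gamma}{N}\sum_{\tau=1}^N\ell_\kappa(S_0,A_\tau)+O\Big(\frac{km(t+1)\Lambda}{\gamma MN}\Big),$$
*where the expectation is over $A\sim\mathcal D$ and the Gaussian rows.*

Running time is measured in real arithmetic with eigendecompositions.

**Limitations.** Theorems 2.1 and 2.2 differ by a factor of $O(k^2m^2\Lambda^2)$, so the optimal dependence on $k$ and $m$ remains open. We do not know whether $\log\kappa$ can be removed. The learner of Theorem 2.1 is not efficient in general, and our output sketches are denser than the benchmark.

## A Proof of Theorem 2.1

Throughout this section, $C$ and $c$ denote positive absolute constants that may change between occurrences. We identify $\mathcal S$ isometrically with $\mathbb R^P$ and write $s$ for the vector corresponding to $S$. Since $\ell_\kappa$ is invariant under scaling the sketch, we assume $\|S^*\|_F=1$. Ties are broken by fixed rules.

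### A.1 Preliminaries

For a subspace $R\subseteq\mathbb R^d$ with orthogonal projection $\Pi_R$, let $\theta_j(R)$ be the square of the $j$th singular value of $A\Pi_R$. By the Courant–Fischer theorem, for $\phi>0$ we have $\theta_j(R)>\phi$ exactly when $A^TA-\phi I$ is positive definite on some $j$-dimensional subspace of $R$.

**Lemma A.1** (see [17], and Lemma A.2 in the supplement of [12])**.** *$\mathrm{SCW}(S,A)$ is a best Frobenius norm approximation of $A$ among matrices of rank at most $k$ with rows in the row space of $SA$.*

The best such approximation with rows in $R$ has squared error
$$\|A\|_F^2-\sum_{j\le k}\theta_j(R).\tag{1}$$
In particular, adding rows to a sketch never increases its loss. We also need the standard Gaussian bound.

**Lemma A.2** (cf. [10])**.** *If $G$ is a standard Gaussian matrix with $p\ge k+2$ rows and $A\in\mathcal A$, then $\mathbb E\,\ell(G,A)\le k/(p-k-1)$.*

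*Proof.* Let $U_k$ hold the top $k$ left singular vectors of $A$. The matrix
$$U_k(GU_k)^+GA=A_k+U_k(GU_k)^+G(A-A_k)$$
is a candidate in Lemma A.1. Hence $\ell(G,A)\le\|(GU_k)^+G(A-A_k)\|_F^2$. The matrices $GU_k$ and $G(A-A_k)$ are independent, and $\mathbb E\|(GU_k)^+\|_F^2=k/(p-k-1)$. □

Set $B=4k/M$ and define the *capped loss* $f(S,A)=\min\{\ell(S,A),B\}$. If $G$ has $\lfloor M/2\rfloor$ fresh Gaussian rows, then monotonicity and Lemma A.2 give
$$\mathbb E_G\,\ell\left(\begin{bmatrix}S\\G\end{bmatrix},A\right)\le f(S,A).\tag{2}$$

We use the Hanson–Wright inequality [16]: for symmetric $X$ and a standard Gaussian vector $g$,
$$\Pr\big[|g^TXg-\operatorname{tr}X|\ge y\big]\le2\exp\big(-c\min\{y^2/\|X\|_F^2,\ y/\|X\|_2\}\big).\tag{3}$$

Finally, set
$$b=\Big\lfloor\frac{M}{8km}\Big\rfloor,\qquad\eta=\frac1{M^2N},\qquad\xi=\frac{\eta^2}{8\kappa^8}.$$
Then $\log(1/\xi)=O(\Lambda)$. By the assumption on $M$, we may take $b$ to exceed any required constant multiple of $\Lambda$.

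### A.2 Quadratic Forms on Random Spans

Let $W$ be a symmetric matrix with largest eigenvalue $w_1>0$. If $W$ has at least $b$ negative eigenvalues, delete the $b$ smallest, and let $-a$ be the largest deleted one. Otherwise delete all negative eigenvalues and put $a=0$. Let $W'$ be the diagonal matrix of the remaining eigenvalues. Define
$$\operatorname{scale}(W)=\max\Big\{a,\ w_1,\ \frac{\|W'\|_F}{\sqrt b}\Big\},\qquad \operatorname{gain}(W)=\log\det\Big(I-\frac{W}{20\operatorname{scale}(W)}\Big).$$
The matrix in the determinant is positive definite because $\operatorname{scale}(W)\ge w_1$.

The next lemma says that either a random span contains a positive direction of $W$, or the gain is linear in the number of samples.

**Lemma A.3** (span lemma)**.** *If $\operatorname{gain}(W)<b/400$, then with probability at least $1-Ce^{-cb}$ the span of $2b$ independent standard Gaussian vectors contains a vector $x$ with $x^TWx>0$.*

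*Proof.* Work in an eigenbasis and normalize so that $\operatorname{scale}(W)=1$. Then $\|W'\|_2\le1$ and $\|W'\|_F^2\le b$. We have $\log(1+y)\ge y/2$ on $[0,1]$, and $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$. Therefore
$$\operatorname{gain}(W)\ge\frac1{20}\Big(\frac{ab}2-\operatorname{tr}W'\Big)-\frac b{400},$$
and the hypothesis implies
$$\operatorname{tr}W'>\frac{ab}2-\frac b{10}.\tag{4}$$

Arrange the samples as the columns of a matrix. At most $b$ of its rows correspond to deleted eigenvalues. Using only these rows, choose $b$ orthonormal vectors in their common kernel. The corresponding combinations of samples vanish on the deleted coordinates, and are independent standard Gaussians on the others. It thus suffices to find a positive direction of $W'$ in the span of $b$ standard Gaussian vectors.

Let $g$ be the first of these vectors, and let $Y$ hold the other $b-1$ as columns. Let $h$ be a unit vector depending only on $g$, specified below, and put $y=Y^Th$. Given $g$, the vector $y$ is independent of $(I-hh^T)Y$. So $Yy/\|y\|$ equals $\|y\|h$ plus a standard Gaussian vector in $h^\perp$. Adding and subtracting $\chi h$ for an independent $\chi\sim\mathcal N(0,1)$, we can write
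$$x':=\frac{Yy}{\|y\|}=g'+\zeta h,\qquad\zeta=\|y\|-\chi,$$
where $g'$ is standard Gaussian and independent of $g$. Both $g$ and $x'$ lie in the span.

By (3), (4) and the scalar Gaussian tail bound, the following hold together with probability at least $1-Ce^{-cb}$:

- $0.9\sqrt b\le\zeta\le1.1\sqrt b$, and $|h^TW'g'|\le0.1\sqrt b$.
- $v^TW'v\ge ab/2-0.2b$ for each $v\in\{g,\ g',\ 0.8g+0.6g'\}$.
- If $\|W'\|_F^2=b$, then $\|W'g\|\ge0.9\sqrt b$.

One of the three terms defining $\operatorname{scale}(W)$ equals $1$, and we choose $h$ accordingly.

1. If $a=1$, the choice of $h$ is irrelevant, since $g^TW'g\ge0.3b$.
2. If $w_1=1$, let $h$ be a top eigenvector of $W'$. Then $x'^TW'x'\ge(-0.2-0.22+0.81)b>0$.
3. If $\|W'\|_F^2=b$, let $h=W'g/\|W'g\|$. Put $v=0.8g+0.6g'$ and $x=0.8g+0.6x'=v+0.6\zeta h$. Then
$$\begin{aligned}x^TW'x&=v^TW'v+1.2\zeta\big(0.8\|W'g\|+0.6h^TW'g'\big)+0.36\zeta^2h^TW'h\\&\ge(-0.2+1.2\cdot0.9\cdot0.66-0.36\cdot1.21)\,b>0.\end{aligned}$$

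This covers all cases. □

### A.3 Stacks and Updates

A *state* is a positive definite matrix $H\in\mathbb R^{P\times P}$. A *seed* $\Gamma$ consists of $k$ batches, each of $2b$ independent standard Gaussian vectors in $\mathbb R^P$. Multiply each vector by $H^{-1/2}$, view the results as elements of $\mathcal S$, and concatenate them vertically. We call this matrix $\operatorname{Stack}(H,\Gamma)$. It has $2bkm\le M/4$ rows.

Given a symmetric $Q\in\mathbb R^{P\times P}$ with a positive eigenvalue, put $W=H^{-1/2}QH^{-1/2}$. The *update* of $H$ by $Q$ is
$$H'=H-\frac{Q}{20\operatorname{scale}(W)}.$$
Then $H'$ is positive definite, and $\log\det H'=\log\det H+\operatorname{gain}(W)$. We call the update *useful* for $S^*$ if
$$s^{*T}Qs^*\ge\xi\|Q\|_2\qquad\text{and}\qquad\operatorname{gain}(W)\ge b/400.$$

**Lemma A.4.** *Starting from $H=I$, any sequence of updates useful for $S^*$ has length at most*
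$$t^*=\Big\lfloor\frac{400P\log(2/\xi)}b\Big\rfloor=O\Big(\frac{kmP\Lambda}M\Big).$$

*Proof.* Let $X=s^*s^{*T}+(\xi/P)I$. A useful update has $\operatorname{tr}(QX)\ge\xi\|Q\|_2-\xi\|Q\|_2=0$. Hence $\operatorname{tr}(HX)$ never exceeds its initial value $1+\xi\le2$. Since $H$ is positive definite, $\operatorname{tr}H\le2P/\xi$. The AM–GM inequality gives $\log\det H\le P\log(2/\xi)$. On the other hand, $\log\det H$ starts at zero and grows by at least $b/400$ per update. □

### A.4 Recovering an Update from a Mistake

We say that a stack makes a *mistake* on $A$ if
$$\ell(\operatorname{Stack}(H,\Gamma),A)>\ell_\kappa(S^*,A)+2k^2\eta.$$
We will show that a mistake yields a useful update, and that only $O(m\Lambda)$ bits about $S^*$ are needed to perform it.

A *hint* is a triple $(i,\phi,\lambda)$ with
$$i\in\{1,\dots,k\},\qquad\phi\in\eta\mathbb Z\cap(0,\kappa^2],\qquad\lambda\in\tfrac{\xi}{\sqrt m}\mathbb Z^m,\quad\|\lambda\|\le1.$$
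The set $\mathcal H$ of hints satisfies $\log|\mathcal H|=O(m\Lambda)$.

Given $H$, $\Gamma$ and $A$, let $R_i$ be the span of the rows of $SA$ over all sketches $S$ in the first $i$ batches. Put $R_0=\{0\}$. A hint is *valid* if $i=1$ or $\theta_{i-1}(R_{i-1})>\phi+\eta$.

For a valid hint, let the columns of $Z$ be the top $i-1$ right singular vectors of $A\Pi_{R_{i-1}}$. They lie in $R_{i-1}$. Define
$$D=A^TA-\phi I,\qquad F=D-DZ(Z^TDZ)^{-1}Z^TD,$$
with $F=D$ when $i=1$. The *matrix of the hint* is the symmetric $Q$ determined by
$$s^TQs=\lambda^TSAFA^TS^T\lambda\qquad\text{for all }S\in\mathcal S.$$
Validity gives $Z^TDZ\succeq\eta I$. Since $\|D\|_2\le\kappa^2$, we obtain
$$\|Q\|_2\le\|AFA^T\|_2\le2\kappa^6/\eta.\tag{5}$$
To *apply* a hint means to update $H$ by $Q$. If the hint is invalid, or $Q$ has no positive eigenvalue, the state is left unchanged. Applying a hint requires no further knowledge of $S^*$.

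**Observation A.5.** *Let $(i,\phi,\lambda)$ be valid. If some linear combination $S$ of the sketches in batch $i$ satisfies $s^TQs>0$, then $\theta_i(R_i)>\phi$.*

*Proof.* The vector $z=A^TS^T\lambda$ lies in $R_i$ and satisfies $z^TFz>0$. This number is the Schur complement of $Z^TDZ$ in $[Z\ z]^TD[Z\ z]$, so the latter matrix is positive definite. Thus the columns of $[Z\ z]$ span an $i$-dimensional subspace of $R_i$ on which $D$ is positive definite. □

**Lemma A.6** (recovery from a mistake)**.** *Fix $H$, $S^*$ and $A\in\mathcal A$. With probability at least $1-Ck^2e^{-cb}$ over $\Gamma$, either $\operatorname{Stack}(H,\Gamma)$ makes no mistake on $A$, or some hint gives an update useful for $S^*$. On this event, such a hint can be found in polynomial time given $S^*$.*

*Proof.* Write $R^*=R_\kappa(S^*,A)$ and $\theta_j^*=\theta_j(R^*)$. Consider each $j\le k$ with $\theta_j^*\ge(k+1)\eta$. For $1\le i\le j$ set
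$$\phi_{j,i}=\eta\lfloor\theta_j^*/\eta\rfloor-i\eta,$$
so that $0<\phi_{j,i}\le\theta_j^*-\eta$. Say that stage $(j,i)$ *succeeds* if $\theta_i(R_i)>\phi_{j,i}$. Stage $(j,0)$ succeeds by convention.

Suppose stage $(j,i-1)$ succeeds. Then every hint $(i,\phi_{j,i},\lambda)$ is valid, and we choose $\lambda$ as follows.

There is a $j$-dimensional subspace of $R^*$ on which $\|Az\|^2\ge\theta_j^*\|z\|^2$. Since $i-1<j$, it contains a unit vector $z^*$ with $Z^TDz^*=0$. This vector satisfies
$$z^{*T}Fz^*=z^{*T}Dz^*\ge\eta.$$
By the definition of $R^*$, we can write $z^*=A^TS^{*T}\lambda'$ with $\|\lambda'\|\le\kappa$. Round the coordinates of $\lambda'/\|\lambda'\|$ toward zero to obtain a grid vector $\lambda$ at distance at most $\xi$. By (5), the matrix $Q$ of this hint satisfies
$$s^{*T}Qs^*\ge\frac\eta{\kappa^2}-2\xi\cdot\frac{2\kappa^6}\eta=\frac\eta{2\kappa^2}\ge\xi\|Q\|_2.\tag{6}$$
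In particular, $Q$ has a positive eigenvalue.

The success of stage $(j,i-1)$ and this matrix $Q$ depend only on the first $i-1$ batches. Condition on those batches, and apply Lemma A.3 to $W=H^{-1/2}QH^{-1/2}$ and batch $i$. Except with probability $Ce^{-cb}$, one of the following holds:

- $\operatorname{gain}(W)\ge b/400$, and the update is useful by (6).
- The span of batch $i$ contains a positive direction of $Q$, and stage $(j,i)$ succeeds by Observation A.5.

Take a union bound over the at most $k^2$ pairs $(j,i)$. If none of the constructed hints is useful, then induction on $i$ shows that every stage $(j,j)$ succeeds. Hence
$$\theta_j(R_k)\ge\theta_j(R_j)>\phi_{j,j}\ge\theta_j^*-(k+1)\eta.$$
For the remaining indices $j\le k$, the bound $\theta_j(R_k)\ge\theta_j^*-(k+1)\eta$ is trivial. By (1), the loss of the stack exceeds $\ell_\kappa(S^*,A)$ by at most $k(k+1)\eta\le2k^2\eta$, so there is no mistake.

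All of these hints can be constructed and tested in polynomial time. □

### A.5 Putting Everything Together

The online algorithm does not know $S^*$, so it aggregates over all short sequences of hints. An *expert* is a set of at most $t^*$ rounds, together with a hint for each. The number of experts is
$$K\le(1+N|\mathcal H|)^{t^*},\qquad\text{so}\qquad\log K=O\Big(\frac{km^2P\Lambda^2}M\Big).$$

Each expert starts from $H=I$. In round $\tau$ all experts share a fresh seed $\Gamma_\tau$, and each proposes the stack given by its own state. After seeing $A_\tau$, an expert applies its hint for round $\tau$, if it has one. Let $f_{e,\tau}$ be the capped loss of expert $e$ in round $\tau$.

**Claim A.7.** *With probability at least $1-CNk^2e^{-cb}$ over the seeds, some expert makes no mistakes.*

*Proof.* Consider a process that knows $S^*$ and applies a useful hint after each mistake. Its state in round $\tau$ is independent of $\Gamma_\tau$. By Lemma A.6 and a union bound, the required hints all exist with the stated probability. By Lemma A.4 it uses at most $t^*$ of them, so its run coincides with that of an expert. □

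When this event fails, every expert still has total capped loss at most $NB$. Since $b$ is a sufficiently large multiple of $\Lambda$, we have $CN^2Bk^2e^{-cb}\le M^{-2}$. Recalling that $\eta=1/(M^2N)$,
$$\mathbb E\min_e\sum_\tau f_{e,\tau}\le\sum_\tau\ell_\kappa(S^*,A_\tau)+\frac{2k^2+1}{M^2}.\tag{7}$$

In round $\tau$ the algorithm draws two experts independently, with probabilities proportional to $\exp(-\sum_{\tau'<\tau}f_{e,\tau'}/B)$. Its sketch $S_\tau$ consists of both their stacks and $\lfloor M/2\rfloor$ fresh Gaussian rows, at most $M$ rows in total. By (2) and monotonicity, its loss averaged over the Gaussian rows is at most the smaller of the two capped losses.

**Claim A.8** (cf. [4])**.** *If $X,Y\in[0,1]$ are independent and identically distributed, then $\mathbb E\min\{X,Y\}\le-\log\mathbb Ee^{-X}$.*

*Proof.* Since $|X-Y|\ge(X-Y)^2$,
$$\mathbb E\min\{X,Y\}=\mathbb EX-\tfrac12\mathbb E|X-Y|\le\mathbb EX-\operatorname{Var}X.$$
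The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\log\mathbb Ee^{-X}\le-\mathbb EX+\operatorname{Var}X$. □

Condition on the seeds, and let $\Phi_\tau=\sum_e\exp(-\sum_{\tau'\le\tau}f_{e,\tau'}/B)$. By Claim A.8, the expected loss in round $\tau$ is at most $B\log(\Phi_{\tau-1}/\Phi_\tau)$. The sum over rounds telescopes to at most
$$\min_e\sum_\tau f_{e,\tau}+B\log K.$$
Since $B\log K=O(k^2m^2P\Lambda^2/M^2)$, part (i) follows from (7).

For part (ii), run the online algorithm on the training matrices and output $S_\tau$ for a uniformly random $\tau$. As $S_\tau$ is independent of $A_\tau$, taking expectations in part (i) and dividing by $N$ gives the second term of the minimum. The first term is Lemma A.2. □

## B Proof of Theorem 2.2

We hide $k$ vectors that are orthogonal to the trailing left singular vectors of every input. Each training matrix reveals only $O(M)$ linear constraints on each hidden vector. Until these constraints use up a constant fraction of its coordinates, the learner's sketch is almost orthogonal to the hidden vectors.

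### B.1 The Hard Distribution

Put $\beta=\gamma/9$ and
$$r=\lceil M/\beta\rceil,\qquad\sigma^2=1+\frac r{\beta M},\qquad p=\min\Big\{1,\frac{\beta n}{8krN}\Big\},$$
with $p=1$ if $N=0$. By taking the constant $c$ of the theorem small enough, we may assume
$$r\le\beta n,\qquad k+r\le\min\{n,d\},\qquad\frac{8kM}n\le\beta^2,\qquad n\ge\frac{5+2/\beta}\beta.$$

The $k$ row groups of the balanced family partition the column indices into sets $I_1,\dots,I_k$, each of size at least $n/(4k)$. Choose independent uniformly random unit vectors $v_j$ supported on $I_j$. Let $V\in\mathbb R^{k\times n}$ have these rows, and put $\Pi=V^TV$. Placing their entries in the free positions gives $S^*\in\mathcal S$ with $\|S^*\|_F=\sqrt k$. We have $V=JS^*$, where $J$ sums the rows of each group and $\|J\|_F=\sqrt m$.

Given $V$, a sample from $\mathcal D_V$ is the zero matrix with probability $1-p$. Otherwise it is *hard*, and is generated as follows.

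1. Let $Y=(I-\Pi)G$ for a standard Gaussian $G\in\mathbb R^{n\times r}$. Orthonormalize the columns of $Y$ to obtain $T$.
2. Let $U=[u_1,\dots,u_k]$ be a uniformly random orthonormal frame orthogonal to $T$.
3. Output $A=r^{-1/2}[\sigma U,\ T,\ 0]\in\mathbb R^{n\times d}$.

Then $\|A-A_k\|_F=1$ and $\|A\|_F^2\le2+1/\beta$, so $A\in\mathcal A$.

**Lemma B.1.** *For every $V$, we have $\ell(S^*,A)=0$ almost surely, and $\mathbb E\,\ell_\kappa(S^*,A)\le\beta pk/M$.*

*Proof.* Both losses vanish on the zero matrix, so let $A$ be hard. Since $VT=0$, the matrix $VU$ is distributed as $G_1(G_0^TG_0)^{-1/2}$, where $G_0$ is an $(n-r)\times k$ standard Gaussian matrix and $G_1$ is its top $k\times k$ block. Thus $VU$ is almost surely invertible, and
$$A_k=U(VU)^{-1}JS^*A.$$
This proves the first claim.

If $\sigma_{\min}(G_1)\le x$, then some row of $G_1$ is within distance $\sqrt k\,x$ of the span of the others. This has probability at most $k^{3/2}x$. By Markov's inequality, $\Pr[\|G_0\|_F\ge n^2]\le n^{-2}$. Taking $x=n^{-4}$, we get $\sigma_{\min}(VU)\ge n^{-6}$ except with probability $2n^{-2}$.

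On this event put $R=R_\kappa(S^*,A)$, and use the approximation $A_k\Pi_R$. Since $\|S^*A(I-\Pi_R)\|_2\le\sqrt k/\kappa$,
$$\ell_\kappa(S^*,A)\le\|A_k(I-\Pi_R)\|_F^2\le n^{12}\cdot m\cdot\frac k{\kappa^2}\le n^{-2}.$$
Otherwise we use $\ell_\kappa(S^*,A)\le\|A\|_F^2$. The expectation over hard inputs is therefore at most $(5+2/\beta)n^{-2}\le\beta k/M$. □

### B.2 What the Training Set Reveals

Fix a learner. Enlarging the row space only helps it, so we may assume that its output $S$ has exactly $M$ orthonormal rows.

**Lemma B.2.** *With probability at least $1-2\beta$ over $V$, the training set and the learner's randomness, $\|S\Pi\|_F^2\le\beta$.*

*Proof.* Let $N'$ be the number of hard training samples. By Markov's inequality, $N'r\le n/(8k)$ with probability at least $1-\beta$. Condition on a set of hard sample positions for which this holds.

Reveal to the learner the matrices $Y$ of all hard samples. Let $Y_j$ be their horizontal concatenation, restricted to the rows $I_j$. The pairs $(v_j,Y_j)$ are independent across $j$. Each has the distribution of $(Oe,OY^0)$, where $e$ is a fixed unit vector, $Y^0$ has standard Gaussian columns in $e^\perp$, and $O$ is an independent Haar orthogonal matrix on $\mathbb R^{I_j}$.

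Conditioning on $Y^0$ and $OY^0$ fixes $O$ only on the column space of $Y^0$. Hence, given $Y_j$, the vector $v_j$ is uniform on the unit sphere of the orthogonal complement $L_j\subseteq\mathbb R^{I_j}$ of the columns of $Y_j$. We have $\dim L_j\ge n/(8k)$.

Given the matrices $Y$, the frames $U$ and the learner's randomness are independent of $V$. The subspaces $L_j$ are mutually orthogonal. Therefore, conditionally on everything the learner sees,
$$\mathbb E\|S\Pi\|_F^2=\sum_{j=1}^k\frac{\|S\Pi_{L_j}\|_F^2}{\dim L_j}\le\frac{8kM}n\le\beta^2.$$
A second application of Markov's inequality completes the proof. □

### B.3 The Error on a New Matrix

**Lemma B.3.** *Fix $S$ and $V$ with $\|S\Pi\|_F^2\le\beta$. A fresh hard matrix satisfies $\mathbb E\,\ell(S,A)\ge(1-6\beta)k/M$.*

*Proof.* Let $X=S(I-\Pi)S^T\succeq(1-\beta)I$. Write $S(I-\Pi)=X^{1/2}\bar S$, where $\bar S$ has orthonormal rows in the kernel of $V$. Then
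$$STT^TS^T=X^{1/2}\big(\bar STT^T\bar S^T\big)X^{1/2}.$$
The columns of $T$ span a uniformly random $r$-dimensional subspace of that kernel, which has dimension $n-k$. So the middle factor is distributed as $(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$, for independent $M\times M$ standard Wishart matrices with $r$ and $n-k-r$ degrees of freedom. It is almost surely invertible. Using $\mathbb EW_1^{-1}=I/(r-M-1)$,
$$\mathbb E\operatorname{tr}(STT^TS^T)^{-1}\le\frac{M}{1-\beta}\Big(1+\frac{n-k-r}{r-M-1}\Big)\le\frac{Mn}{(1-\beta)(r-M-1)}.$$

For $i\le k$, with $x$ ranging over the nonzero vectors in the row space of $S$, define
$$\pi_i=\max_x\frac{(u_i^Tx)^2}{\|T^Tx\|^2}=u_i^TS^T(STT^TS^T)^{-1}Su_i.$$
Given $T$, we have $\mathbb E\,u_iu_i^T\preceq I/(n-r)$. Since $n-r\ge(1-\beta)n$ and $r-M-1\ge(1-2\beta)r$,
$$\mathbb E\pi_i\le\bar\pi:=\frac M{(1-4\beta)r}\le1.\tag{8}$$

Let $R$ be the row space of $SA$. Its vectors have the form $(\sigma U^Tx,T^Tx,0)$ with $x$ in the row space of $S$. Thus, for $i\le k$,
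$$\|\Pi_Re_i\|^2\le\frac{\sigma^2\pi_i}{1+\sigma^2\pi_i}.$$
Moreover, $rA^TA\preceq I+(\sigma^2-1)\sum_{i\le k}e_ie_i^T$ and $\|A_k\|_F^2=k\sigma^2/r$. By (1),
$$\ell(S,A)\ge\frac{\sigma^2-1}r\sum_{i\le k}\big(1-\|\Pi_Re_i\|^2\big)\ge\frac1{\beta M}\sum_{i\le k}\frac1{1+\sigma^2\pi_i}.$$
By (8), we have $\beta(1+\sigma^2\bar\pi)\le2\beta+1/(1-4\beta)\le(1+2\beta)/(1-4\beta)$. Jensen's inequality now gives
$$\mathbb E\,\ell(S,A)\ge\frac kM\cdot\frac{1-4\beta}{1+2\beta}\ge(1-6\beta)\frac kM.\qquad\square$$

### B.4 Putting Everything Together

The test matrix is hard with probability $p$. By Lemmas B.2 and B.3, the learner's expected loss, averaged over $V$, is at least $(1-8\beta)pk/M$. Fix a $V$ for which this bound holds. By Lemma B.1, the excess over the benchmark on $\mathcal D_V$ is at least
$$(1-9\beta)\frac{pk}M=(1-\gamma)\frac{pk}M.$$
Finally, $r\le2M/\beta$ gives
$$\frac{pk}M\ge\min\Big\{\frac kM,\ \frac{\beta^2n}{16M^2N}\Big\},$$
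which proves the theorem. □

## C Proof of Theorem 2.4

We use the notation of Section A, with $S^*=S_0/\|S_0\|_F$. This sketch is known, so the hints can be computed directly. Starting from $H=I$, the procedure repeats the following for $t=0,1,2,\dots$

1. Draw a fresh seed $\Gamma_t$ and form $S'=\operatorname{Stack}(H,\Gamma_t)$.
2. If $S'$ makes no mistake on any training matrix, output it.
3. Otherwise choose a training matrix on which it makes a mistake, and apply a useful hint from Lemma A.6. Abort if none is found.

By Lemma A.4 there are at most $t^*$ updates, so the running time is polynomial. Conditionally on the training set and $S_0$, each seed is independent of the current state. By Lemma A.6, the probability of aborting is at most $C(t^*+1)Nk^2e^{-cb}\le1/(2n)$. If the procedure does not abort, then
$$f(S',A_\tau)\le\ell_\kappa(S_0,A_\tau)+2k^2\eta\qquad\text{for all }\tau.\tag{9}$$

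For the generalization bound, condition instead on the seeds $\Gamma_0,\dots,\Gamma_{t^*}$. A *description* of length $t\le t^*$ is a sequence of $t$ pairs, each consisting of a training index and a hint. Replaying the updates turns it into a stack that depends only on the training matrices it names. The output of the procedure has such a description, however $S_0$ was obtained.

Fix a description of length $t$ and condition on the matrices it names. Let $\mu=\mathbb E_{A\sim\mathcal D}f(S',A)$ for its stack $S'$. The other $N_0\ge N-t$ training matrices are independent of $S'$, and their capped losses lie in $[0,B]$. By the Chernoff lower tail bound, except with probability $e^{-x}$,
$$\sum_{\tau=1}^Nf(S',A_\tau)\ge N_0\mu-\sqrt{2N_0\mu Bx}.$$
For every $\gamma\in(0,1]$,
$$\sqrt{2N_0\mu Bx}\le\frac\gamma{1+\gamma}N_0\mu+\frac{1+\gamma}{2\gamma}Bx.$$
Together with $N\mu\le N_0\mu+tB$, this yields
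$$N\mu\le(1+\gamma)\sum_{\tau=1}^Nf(S',A_\tau)+\frac{2Bx}\gamma+tB.\tag{10}$$

There are $(N|\mathcal H|)^t$ descriptions of length $t$. Take
$$x=t\log(2N|\mathcal H|)+\log(4n)=O((t+1)m\Lambda).$$
Then (10) holds for all descriptions simultaneously, except with probability $\sum_{t\ge0}2^{-t}/(4n)=1/(2n)$.

Apply (10) to the output, substitute (9) and $B=4k/M$, and divide by $N$. The term $2(1+\gamma)k^2\eta$ is absorbed in the stated error. By (2), the expected loss after appending the Gaussian rows is at most $\mu$, which finishes the proof. □
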